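# How Much Delay Can the Capacity Circuit Tolerate?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beretta, Chiarot, Cinà and Pelillo proposed a vector flow, and an analog feedback circuit realizing it, that compute the capacity of a discrete memoryless channel. Their feedback is instantaneous. We determine how slow it may be. We use a form of the circuit that normalizes only at the readout, and give each wire its own time-invariant delay distribution of finite mean. The circuit converges globally to an optimal input distribution if each input passes a scalar test involving only its gain and its own round-trip delays. For pure delays and unit gains, round trips of at most $1/e$ suffice on every channel. For delays placed after the logarithmic elements, the test is exact in the worst case over channels. If one input fails it, and all other wires are instantaneous, there are channels of arbitrarily large capacity on which the computed mutual information repeatedly collapses to almost zero.

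**Index Terms.** Analog computation, Blahut–Arimoto algorithm, capacity, delay differential equation, global stability, vector flow.

## I. Introduction

The capacity of a discrete memoryless channel (DMC) is usually computed by the Blahut–Arimoto algorithm (BAA) [1], [2]. Beretta, Chiarot, Cinà and Pelillo [3] introduced a continuous-time counterpart: a replicator flow whose payoff is the gradient of the mutual information. They also sketched a feedback circuit that follows this flow. A related Blahut–Arimoto flow for the rate–distortion problem is analyzed by Wang [4]. Neither flow includes delay.

In a circuit, each component sees outdated values of the other signals, and different components see different values. We ask how much delay the capacity circuit tolerates, if it has to work for every channel. It is not clear that any positive delay is safe. The alphabets are arbitrary, the gradient can be unbounded, and the optimum can be degenerate or non-unique.

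Delay is known to cause oscillations in analog neural networks [5]. Stability bounds for delayed replicator dynamics appear in [6], [7], and delayed dual averaging with bounded gradients is analyzed in [8]. The closest precedent for our criterion comes from congestion control, where conditions on each user's gain and round-trip time give *local* stability [9], [10]. Global results in that field, such as [11], impose conditions on the utility and price functions. We know of no published delay margin for the capacity flow.

Our answer is a single inequality. Call a delay distribution $\rho$ *admissible at gain $\gamma$* if
$$\gamma\int e^{\lambda s}\rho(ds)\le\lambda\qquad\text{for some }\lambda>0. \tag{A}$$
We work with an unnormalized form of the circuit, whose normalized readout follows the flow of [3] when the gains are one and there is no delay. All delay distributions are time-invariant and have finite mean.

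1. If the averaged round-trip distribution of each input is admissible, every positive trajectory converges to an optimum. From the uniform start, a time average gives the capacity with error $O(\ln n/T)$ for $n$ inputs, for fixed bounds on the gains and mean delays (Theorem 1).
2. For every inadmissible distribution there is a channel on which the circuit fails, even if that distribution occurs only on the return wires of one input (Theorem 2).
3. Consequently, the flow of [3] with a delayed gradient attains capacity on all channels, from all interior histories, if and only if (A) holds with $\gamma=1$ (Theorem 3).

For a pure delay the threshold is $1/e$, whereas linearization suggests $\pi/2$. For a first-order lag after the logarithm it is $1/4$, whereas linearization suggests no restriction.

Section II fixes notation and Section III defines the circuit. Section IV treats scalar delayed loops. Section V proves the main results, Section VI discusses their scope, and Section VII concludes. The estimates behind Theorem 2 are in the Appendix.

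## II. Notations

Information is measured in nats. We write $\Delta_n$ for the standard simplex, $D(\cdot\|\cdot)$ for relative entropy, and $|w|=\sum_iw_i$ for $w\ge0$. Set $\varphi(x)=e^x-1-x\ge0$.

A *kernel* is a probability measure $\mu$ on $[0,\infty)$ with finite mean. Its tail is $\bar\mu(s)=\mu((s,\infty))$, so its mean is $\int_0^\infty\bar\mu$. The point mass $\delta_h$ is a pure delay, and $\delta_0$ is an ideal wire. For locally bounded functions that are bounded in the past, put
$$(\mu*x)(t)=\int x(t-s)\,\mu(ds),\qquad (R\star x)(t)=\int_0^tR(t-s)x(s)\,ds.$$
Fubini's theorem gives
$$\int_a^b\mu*x=\int_a^bx+\int_0^\infty\bar\mu(s)\,[x(a-s)-x(b-s)]\,ds. \tag{1}$$

## III. Problem formulation

A DMC is an $n\times m$ stochastic matrix $P$ with rows $P_i$ and no zero column. Sums over pairs $(i,j)$ are restricted to $P_{ij}>0$. The mutual information is $I(z)=\sum_iz_iD(P_i\|zP)$, and the capacity is $C=\max_{\Delta_n}I$.

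We use the following standard facts [12, §4.5]. All optimal input distributions have the same output distribution $q^*>0$. The numbers $\sigma_i=C-D(P_i\|q^*)$ are nonnegative and vanish on the support of every optimal distribution. A distribution $z$ is optimal if and only if $zP=q^*$ and $\sum_i\sigma_iz_i=0$.

The circuit stores a weight $w_i>0$ for each input. The weight travels to summing node $j$ along a *forward wire* with kernel $\nu_{ij}$. The logarithm of the sum travels back along a *return wire* with kernel $\mu_{ij}$. With gains $\gamma_i>0$, the equations are
$$r_j=\sum_iP_{ij}\,\nu_{ij}*w_i,\qquad \dot w_i=\gamma_iw_i\sum_jP_{ij}\;\mu_{ij}*\ln\frac{P_{ij}}{r_j}\quad(t>0). \tag{2}$$
The readout is $z=w/|w|$.

Write $u_i=\ln w_i$. A *history* is a bounded continuous choice of $u$ on $(-\infty,0]$. The expression for $\dot u$ is globally Lipschitz in the supremum norm of the past of $u$. Picard iteration therefore extends each history to a unique *trajectory* on $\mathbb R$.

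Suppose that $\gamma_i=1$, $\nu_{ij}=\delta_0$ and $\mu_{ij}=\mu$ for all $i,j$. Since $\partial_iI(z)=D(P_i\|zP)-1$, the readout then satisfies
$$\dot z_i=z_i\Big[\mu*\partial_iI(z)-\sum_kz_k\,\mu*\partial_kI(z)\Big]. \tag{3}$$
For $\mu=\delta_0$ this is the flow of [3]. Conversely, every solution of (3) whose history is continuous and stays in a compact subset of $\operatorname{int}\Delta_n$ is such a readout. To see this, take $w=e^sz$, where $\dot s=-\mu*s+1+\sum_kz_k\,\mu*\partial_kI(z)$.

Returning to the general circuit, define the *round-trip kernel* of input $i$ by
$$\rho_i=\sum_jP_{ij}\;\mu_{ij}*\nu_{ij}.$$
Put $r^*=e^Cq^*$ and $\ell_j=\ln(r_j/r_j^*)$. Then (2) becomes
$$\dot u_i=-\gamma_i\Big(\sigma_i+\sum_jP_{ij}\,\mu_{ij}*\ell_j\Big). \tag{4}$$

## IV. Scalar loops with delay

Consider the scalar equation
$$\dot x=-\gamma\,\rho*x+f\qquad(t>0). \tag{5}$$
Its fundamental solution $R$ solves (5) with $f=0$, $R(0)=1$ and $R=0$ on $(-\infty,0)$. Variation of constants gives $x=R\star f+x^\circ$, where
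$$x^\circ=x(0)R-\gamma R\star\psi,\qquad \psi(t)=\int_{(t,\infty)}x(t-s)\,\rho(ds). \tag{6}$$
For a constant history, $x^\circ=x(0)Y$ with $Y(t)=1-\gamma\int_0^tR$.

We call a kernel $\rho$ *stable* if $\lambda+\int e^{-\lambda s}\rho(ds)\ne0$ whenever $\operatorname{Re}\lambda\ge0$. For $\gamma=1$, this holds if and only if $R$ is integrable [13, Ch. 3, Thm. 3.5]. The kernel $\delta_h$ is stable exactly when $h<\pi/2$, and every exponential kernel is stable.

Condition (A) is the classical non-oscillation condition for (5); see [14]. The next two lemmas are the forms of that theory which we need.

**Lemma 1 (Positivity).** *If $\rho$ is admissible at gain $\gamma$, then $0\le Y\le R\le1$ on $[0,\infty)$ and $\gamma\int_0^\infty R=1$. For every bounded history, $x^\circ$ is bounded and integrable.*

*Proof.* Take $\lambda$ as in (A). The function $\xi=e^{\lambda t}R$ satisfies $\xi=1+a\star\xi$, where
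$$a(t)=\lambda-\gamma\int_{[0,t]}e^{\lambda s}\rho(ds)\ge0.$$
The Neumann series gives $\xi\ge1$. Thus $R$ is positive, and hence nonincreasing.

We have $1-R(t)=\gamma\int_0^t\rho*R\le\gamma\int_0^tR$, with equality in the limit $t\to\infty$ by Tonelli's theorem. So $R$ is integrable, tends to zero, and has integral $1/\gamma$. The bounds on $Y$ follow. The last assertion follows from (6), because $|\psi|$ is at most a constant times $\bar\rho$. ∎

**Lemma 2 (Overshoot).** *Let $\mu$ be inadmissible at gain $1$. The solution of*
$$\dot U=-\mu*\max\{-1,U\},\qquad U=-2\text{ on }(-\infty,0],$$
*takes a positive value.*

*Proof.* Suppose that $U\le0$, and put $Z=\min\{1,-U\}$. Then $Z$ is nonnegative and nonincreasing. It equals $1$ on $(-\infty,1]$ and satisfies $\dot Z=-\mu*Z$ afterwards.

Since $\mu\ne\delta_0$, there is $a>0$ with $p=\mu([2a,\infty))>0$. For $t\ge1$,
$$Z(t)\ge\int_t^{t+a}\mu*Z\ge pa\,Z(t-a).$$
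Hence $Z$ decays at most exponentially.

The function $\int e^{\lambda s}\mu(ds)-\lambda$ is positive and lower semicontinuous on $[0,\infty)$, and it tends to infinity. It is therefore at least $2c$ for some $c>0$. Suppose that $\dot Z\le-\lambda Z$ on $[T,\infty)$. Then $Z(t-s)\ge e^{\lambda s}Z(t)$ for $0\le s\le t-T$, so $\dot Z\le-(\lambda+c)Z$ for all large $t$. Starting from $\lambda=0$, we find that $Z$ decays faster than every exponential. This is a contradiction. ∎

Optimizing over $\lambda$ in (A) gives the following thresholds.

| Kernel of mean $h$ | Admissible exactly when |
|---|---|
| Pure delay | $\gamma h\le1/e$ |
| One first-order stage (exponential kernel) | $\gamma h\le1/4$ |
| $k$ equal first-order stages | $\gamma h\le(k/(k+1))^{k+1}$ |

Every kernel supported in $[0,1/(e\gamma)]$ is admissible, with $\lambda=e\gamma$.

## V. Computing the capacity

### A. A convergence test

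**Lemma 3 (Limit points).** *Suppose that a trajectory $w$ of (2) is bounded and that $\int_0^\infty\varphi(\ell_j)<\infty$ for all $j$. Then $w(t)\to e^Cz^*$ for some optimal input distribution $z^*$.*

*Proof.* The $\ell_j$ are bounded above, so (4) bounds each $\dot w_i$ from below. Thus there is a constant $K_1$ such that
$$r_j(t+s)-r_j(t)\ge-K_1s-K_1\max_i\bar\nu_{ij}(t)\qquad(s,t\ge0).$$
Suppose that $|r_j(t_k)-r_j^*|\ge2\varepsilon$ along a sequence $t_k\to\infty$. For large $k$, we then have $|r_j-r_j^*|\ge\varepsilon$ on an interval of fixed length. This interval starts at $t_k$ if $r_j(t_k)>r_j^*$, and ends at $t_k$ otherwise. This contradicts integrability, so $\ell_j\to0$.

Now (4) gives $\dot u_i\to-\gamma_i\sigma_i$. Hence $w_i\to0$ if $\sigma_i>0$, and $\dot w_i\to0$ for all $i$. By dominated convergence, $\nu_{ij}*w_i-w_i\to0$, and so $wP\to r^*$. Every limit point of $w$ is therefore $e^C$ times an optimal distribution.

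Let $a$ and $b$ be limit points, and put $F=\sum_i(a_i-b_i)u_i/\gamma_i$. Since $(a-b)P=0$ and $\sum_i(a_i-b_i)\sigma_i=0$,
$$\dot F=-\sum_{i,j}(a_i-b_i)P_{ij}\,(\mu_{ij}*\ell_j-\ell_j).$$
By (1), $F$ has a finite limit. Choose $t_k,s_k\to\infty$ with $w(t_k)\to a$ and $w(s_k)\to b$. Then
$$\sum_i\frac{a_i-b_i}{\gamma_i}\,\ln\frac{w_i(t_k)}{w_i(s_k)}\to0.$$
Each term with $a_i\ne b_i$ has a limit in $(0,\infty]$. Therefore $a=b$. ∎

### B. Convergence with unequal delays

**Theorem 1 (Attaining capacity).** *Suppose that $\rho_i$ is admissible at gain $\gamma_i$ for every $i$. Then, along every trajectory of (2), $z(t)$ converges to an optimal input distribution and $\ln|w(t)|\to C$.*

*Let $\gamma=\min_i\gamma_i$, and let $h$ bound the means of all wires. For the history $w_i\equiv1/n$ and every $T>0$,*
$$1-\frac{\gamma^{-1}\ln n+2h}{T}\;\le\;\frac{e^{-C}}T\int_0^T|w|\;\le\;1+\frac{\gamma^{-1}+h}{T}. \tag{7}$$

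*Proof.* Below, $O(1)$ denotes a bound independent of $T$.

*Step 1: one scalar loop for each input.* Define
$$\Phi_{ij}=\frac{P_{ij}\exp(\nu_{ij}*u_i)}{r_j}.$$
Jensen's inequality gives $\sum_i\Phi_{ij}\le1$ at every time. Substituting $\ln(P_{ij}/r_j)=\ln\Phi_{ij}-\nu_{ij}*u_i$ in (2) yields
$$\dot u_i=-\gamma_i\,\rho_i*u_i+\gamma_ib_i,\qquad b_i=\sum_jP_{ij}\,\mu_{ij}*\ln\Phi_{ij}\le0. \tag{8}$$
Let $R_i$ and $Y_i$ be the functions of Section IV for this loop, so that $u_i=\gamma_iR_i\star b_i+u_i^\circ$. Lemma 1 and Jensen's inequality give
$$\exp(\gamma_iR_i\star b_i)\le Y_i+\gamma_iR_i\star e^{b_i}\le1.$$
It follows that $w_i$ is bounded and that
$$w_i\le Y_i+\gamma_iR_i\star e^{b_i}+|e^{u_i^\circ}-1|.$$
The first and last terms are integrable. Hence
$$\int_0^Tw_i\le\int_0^Te^{b_i}+O(1). \tag{9}$$

*Step 2: the average total weight.* Since $\sum_jP_{ij}\ln(P_{ij}/r_j^*)=-\sigma_i$, Jensen's inequality also gives
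$$e^{b_i}=e^{-\sigma_i}\exp\Big(\sum_jP_{ij}\,\mu_{ij}*\ln\frac{r_j^*\Phi_{ij}}{P_{ij}}\Big)\le\sum_jr_j^*\;\mu_{ij}*\Phi_{ij}.$$
The terms on the right carry different delays. We therefore integrate first, remove the delays by (1), and only then use $\sum_i\Phi_{ij}\le1$. This gives
$$\sum_i\int_0^Te^{b_i}\le e^CT+\sum_{i,j}r_j^*\int_0^\infty\bar\mu_{ij}(s)\Phi_{ij}(-s)\,ds. \tag{10}$$
With (9), we obtain
$$\int_0^T|w|\le e^CT+O(1). \tag{11}$$

*Step 3: dissipation.* Let $y$ be an optimal distribution. By (4) and the identity $-\ell=\varphi(\ell)+1-e^\ell$,
$$\sum_i\frac{y_i}{\gamma_i}[u_i(T)-u_i(0)]=T+\sum_{i,j}y_iP_{ij}\int_0^T\mu_{ij}*\big[\varphi(\ell_j)-e^{\ell_j}\big]. \tag{12}$$
Apply (1) to the return wires and then to the forward wires. Since $yP=q^*$,
$$\sum_{i,j}y_iP_{ij}\int_0^T\mu_{ij}*e^{\ell_j}\le e^{-C}\int_0^T|r|+O(1)\le e^{-C}\int_0^T|w|+O(1). \tag{13}$$
The left side of (12) is bounded above, because $w$ is bounded. Combining (11)–(13) and applying Tonelli's theorem,
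$$\sum_jq_j^*\int_0^\infty\varphi(\ell_j)\le\sum_{i,j}y_iP_{ij}\int_0^\infty\mu_{ij}*\varphi(\ell_j)<\infty.$$
Lemma 3 now proves convergence.

*Step 4: the uniform history.* Here $u_i=-Y_i\ln n+\gamma_iR_i\star b_i\le0$. Jensen's inequality gives $w_i\le Y_i/n+\gamma_iR_i\star e^{b_i}$. The history of $\Phi$ is constant, so the last term of (10) is at most $e^Ch$. Hence $\int_0^T|w|\le\gamma^{-1}+e^C(T+h)$, which gives the upper bound in (7).

The left side of (12) is at most $\gamma^{-1}\ln n$. Each of the two steps in (13) adds at most $he^{-C}$. Dropping the term $\varphi(\ell_j)\ge0$ from (12) gives the lower bound. ∎

Without delay, $\Phi_{ij}$ is the posterior probability of input $i$ given output $j$, and $e^{b_i}$ is the unnormalized BAA update. Inequality (10) is thus a time-averaged version of the classical bound $\sum_ie^{b_i}\le e^C$ from [1], [2]. Condition (A) makes each weight a geometric average of its own past updates, up to the effect of the history.

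### C. Sharpness

In this subsection all gains are $1$ and all forward wires are ideal. We say that input $i$ *uses* $\mu$ if $\mu_{ij}=\mu$ for all $j$. In that case $\rho_i=\mu$.

**Theorem 2 (One slow input).** *Let $\mu$ be inadmissible at gain $1$, and let $\mu'$ be stable. For instance, $\mu'=\delta_0$, or $\mu'=\mu$ if $\mu$ is stable. There are constants $\tau,G>0$ and $K\in\mathbb N$, depending only on $\mu$ and $\mu'$, such that the following hold for every $\varepsilon>0$.*

*(a) There is a DMC with $C\ge1/\varepsilon$, in which one input uses $\mu$ and all others use $\mu'$, with the following property. Starting from a suitable constant history with all weights equal, every interval of length $G$ in $[0,\infty)$ contains an interval of length $\tau$ on which $I(z(t))\le\varepsilon$.*

*(b) There is a DMC with $C\ge1/\varepsilon$, in which $K$ inputs use $\mu$ and all others use $\mu'$, and a trajectory with $I(z(t))\le1+\ln K$ for all $t\ge0$.*

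The construction is a cycle of three inhibitions, as in the repressilator [15]. Class 1 suppresses class 2, and class 2 suppresses the slow input. The slow input suppresses class 1 only when it overshoots. In logarithmic coordinates, these interactions are described by
$$\begin{aligned}
\pi_1(v)&=\max\{-\alpha,\;v_1,\;v_3-4\},\\
\pi_2(v)&=\theta\max\{-B,\;v_2\}+(1-\theta)\max\{-\beta,\;v_2,\;v_1+3\beta\},\\
\pi_3(v)&=\max\{-A,\;v_3,\;v_2+1\}.
\end{aligned}$$
The following proposition is proved in the Appendix.

**Proposition 1 (A robust oscillator).** *For $\mu,\mu'$ as above, there are an integer $A\ge3$, numbers $\alpha,\beta,\theta\in(0,1/100)$, and $B,L,\tau,G>0$ with the following property. Let $v$ and $g$ be continuous, with $v=(0,-2A,-2A)$ on $(-\infty,0]$ and*
$$\dot v_1=-\mu'*g_1,\qquad\dot v_2=-\mu'*g_2,\qquad\dot v_3=-\mu*g_3\qquad(t>0).$$
*Suppose that $|g_k(t)-\pi_k(v(t))|\le\alpha/2$ for $k=1,2,3$ whenever $\max_kv_k\le LA$ on $(-\infty,t]$. Then $v_1,v_2\le1$ at all times. Moreover, every interval of length $G$ in $[0,\infty)$ contains a closed interval of length $\tau$ on which $v_3\ge6$.*

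*Proof of Theorem 2.* Let $N$ be a large integer. Implied constants below depend only on $\mu$ and $\mu'$.

*The channel.* There are four classes of inputs $\mathcal X_0,\dots,\mathcal X_3$. Their sizes are $N^{d_k}$, with $(d_0,d_1,d_2,d_3)=(4,3,2,0)$. The single input in $\mathcal X_3$ uses $\mu$, and the others use $\mu'$. The outputs form five blocks $\mathcal Y_0,\mathcal Y_1,\mathcal Y_2,\mathcal Y_2',\mathcal Y_3$. Each block is a copy of the class with the same index.

A *leak with offset $o$* from $\mathcal X_k$ to a block means that each input in $\mathcal X_k$ produces each symbol of the block with probability $N^{o-d_k}$. The leaks are as follows.

| From | $\mathcal X_0$ | $\mathcal X_0$ | $\mathcal X_0$ | $\mathcal X_0$ | $\mathcal X_1$ | $\mathcal X_2$ | $\mathcal X_3$ |
|---|---|---|---|---|---|---|---|
| To | $\mathcal Y_1$ | $\mathcal Y_2$ | $\mathcal Y_2'$ | $\mathcal Y_3$ | $\mathcal Y_2$ | $\mathcal Y_3$ | $\mathcal Y_1$ |
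| Offset | $-\alpha$ | $-\beta$ | $-B$ | $-A$ | $3\beta$ | $1$ | $-4$ |

Each leak has total probability at most $N^{-1/2}$. In addition, each input in $\mathcal X_2$ produces its own copy in $\mathcal Y_2'$ with probability $\theta$. All remaining probability of an input in $\mathcal X_k$ goes to its own copy in $\mathcal Y_k$. The uniform distribution on $\mathcal X_0$ shows that $C\ge3\ln N$ for large $N$.

*The dynamics.* Give each input in $\mathcal X_k$ the weight $N^{v_k}$, with history $(v_0,v_1,v_2,v_3)=(0,0,-2A,-2A)$. Equations (2) preserve this form. Each $\dot v_k$ is minus the convolution of the class's kernel with
$$g_k=\sum_jP_{ij}\log_N(r_j/P_{ij}),\qquad i\in\mathcal X_k.$$
A leak with offset $o$ from $\mathcal X_k$ contributes $N^{v_k+o}$ to each $r_j$ in its target block. Up to an error $O(1/\ln N)$, the value of $\log_Nr_j$ is therefore
$$\begin{array}{ll}
v_0&\text{on }\mathcal Y_0,\\
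\max\{v_0-\alpha,\ v_1,\ v_3-4\}&\text{on }\mathcal Y_1,\\
\max\{v_0-\beta,\ v_2,\ v_1+3\beta\}&\text{on }\mathcal Y_2,\\
\max\{v_0-B,\ v_2\}&\text{on }\mathcal Y_2',\\
\max\{v_0-A,\ v_3,\ v_2+1\}&\text{on }\mathcal Y_3.
\end{array}$$
As long as $|v_0|\le1$ and $v_1,v_2,v_3\le LA$, these five quantities are bounded. The leak terms in the sum defining $g_k$ are then $O(N^{-1/2})$. Hence
$$g_0=v_0+O(1/\ln N),\qquad|g_k-\pi_k(v)|\le|v_0|+O(1/\ln N)\quad(k=1,2,3).$$
Since $\mu'$ is stable, its fundamental solution is integrable. Variation of constants then gives $v_0=O(1/\ln N)$ on the same time range. For large $N$, therefore, $|v_0|$ cannot reach $1$ while $v_1,v_2,v_3\le LA$, and Proposition 1 applies. Its proof also shows that $v_1,v_2,v_3<LA$ at all times, so $|v_0|\le1$ at all times.

*Part (a).* When $v_3\ge6$, the slow input has weight at least $N^6$. The other inputs, at most $3N^4$ in number, have total weight at most $3N^5$. Mutual information is at most the input entropy, so $I(z)=O(\ln N/N)$ at these times.

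To make the initial weights equal, replace each input in $\mathcal X_0\cup\mathcal X_1$ by $N^{2A}$ inputs with the same row, and divide its weight equally among them. This changes none of $r$, $I$ and $C$. The history becomes $w_i\equiv N^{-2A}$.

*Part (b).* Take $K=\lceil G/\tau\rceil+1$ copies of the channel before this replacement, with disjoint alphabets. The copies do not interact in (2). Let copy $k$ follow $w(t+k\tau)$, for $0\le k<K$. For every $t\ge0$, one of the times $t+k\tau$ has $v_3\ge6$. The $K$ slow inputs therefore always carry all but a fraction $3K/N$ of the weight. Thus $I(z(t))\le\ln K+o(1)$ as $N\to\infty$, uniformly in $t$. ∎

**Theorem 3 (Exact criterion).** *Let $\mu$ be a kernel. The delayed flow (3) satisfies $I(z(t))\to C$ for every DMC, and every continuous history in a compact subset of $\operatorname{int}\Delta_n$, if and only if $\mu$ is admissible at gain $1$.*

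*Proof.* Sufficiency follows from Theorem 1. If $\mu$ is inadmissible and stable, apply Theorem 2 with $\mu'=\mu$.

If $\mu$ is not stable, take $\lambda$ with $\operatorname{Re}\lambda\ge0$ and $\lambda+\int e^{-\lambda s}\mu(ds)=0$. On the noiseless binary channel, (2) reads $\dot u_i=-\mu*u_i$. It has the trajectory $u_1=\operatorname{Re}e^{\lambda t}$, $u_2=0$, along which $I$ does not tend to $\ln2$. ∎

### D. Analog implementation

For pure delays, Theorem 1 gives a rule that each input can apply alone: *keep the product of its gain and its longest round trip at most $1/e$*. By Theorem 2, no larger constant works for all channels.

For other kernels, the position of the lag also matters. At unit gain, a first-order stage after the logarithm is safe for all channels exactly when its time constant is at most $1/4$. Before the logarithm, the same stage may be arbitrarily slow. The proof is a passivity argument of the kind used in [16].

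**Proposition 2 (Slow summing nodes).** *Let the return wires be ideal, and let $\nu_{ij}$ be exponential with a mean $h_j>0$ depending only on $j$. For all gains, every trajectory of (2) converges to $e^C$ times an optimal distribution.*

*Proof.* Here $h_j\dot r_j=(wP)_j-r_j$. Let $w^*=e^Cy$ with $y$ optimal, and put
$$E=\sum_i\frac{w_i-w_i^*\ln w_i}{\gamma_i}+\sum_jh_jr_j(\ell_j-1).$$
Each summand is bounded below, and the $i$th summand of the first sum tends to infinity with $w_i$. By (4),
$$\dot E=-\sum_i\sigma_iw_i-\sum_j(r_j-r_j^*)\ell_j\le-\sum_jr_j^*\varphi(\ell_j).$$
Both hypotheses of Lemma 3 follow. ∎

## VI. Discussion

With unequal wires, the vector driving (2) need not be the gradient of the mutual information at any past point, or an average of such gradients. The proof of Theorem 1 works because it needs the BAA bound only on average in time, and time-invariant delays preserve time averages.

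The failure in Theorem 2 is nonlinear. It occurs for pure delays in $(1/e,\pi/2)$, although the scalar linear loop is then stable. An arbitrarily small relative overshoot in a log-weight can be amplified until one input dominates the readout.

The sharpness statements concern the worst case over channels. Our examples have large alphabets, and a given channel may tolerate more delay. Proposition 2 also shows that (A) is not necessary for every arrangement of forward wires. For unequal wires, we have treated only the circuit that normalizes at the readout.

## VII. Conclusion

The capacity flow with a time-invariant gradient delay converges on all channels exactly when its scalar loop satisfies the non-oscillation condition (A). Applied to each input's round trip, the same condition guarantees convergence of the unnormalized circuit with unequal wires. We leave open the corresponding questions for time-varying delays, for unequal wires with normalization inside the loop, and for alphabets of fixed size.

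## Appendix: Proofs and computations

**Lemma 4 (Drift).** *Let $\dot x=-\rho*g$ on $(0,\infty)$, where $\rho$ has mean at most $h$. Let $0\le a\le b$, $c\ge0$, $M\ge0$ and $x_0\in[-\infty,\infty)$. Suppose that $g(t)\ge c$ whenever $t\in[a,b]$ and $x(t)\ge x_0$. If $g\ge-M$ on $(-\infty,b]$, then*
$$x(b)\le\max\{x_0,\ x(a)-c(b-a)\}+h(M+c).$$
*If $g\ge-M$ is known only on $[a-S,b]$, and $g\ge-M'$ earlier with $M'\ge0$, the bound holds with the additional term $M'\int_S^\infty\bar\rho$.*

*Proof.* Let $a'$ be the last time in $[a,b]$ with $x\le x_0$, or $a'=a$ if there is none. For $t\in(a',b]$,
$$(\rho*g)(t)\ge c-(M+c)\,\bar\rho(t-a')-M'\bar\rho(t-a'+S).$$
The last term is absent in the first case. Integrate over $[a',b]$. ∎

Applied to $-x$ and $-g$, the lemma gives the corresponding lower bounds.

*Proof of Proposition 1.* Let $h$ be the larger of the means of $\mu$ and $\mu'$, and put $L=8(1+h)$. By Lemma 2, there are $t_*,\tau,\kappa>0$ with $U\ge2\kappa$ on $[t_*,t_*+\tau]$. Put $T_1=t_*+\tau+2h$. Choose the remaining constants in this order.

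1. Take an integer $A\ge3$ with $\kappa A\ge6$ and $\tau(\kappa A-5)\ge6$.
2. Take $0<\beta\le1/(256A)$ with $(1+h+T_1)(L+1)\beta\le1/4$. Set $B=24A$ and $\theta=\beta/(4A)$.
3. Take $S\ge2(B+1)/\beta$ with $LA\int_S^\infty\bar\mu'\le\beta/4$ and $(L+1)\bar\mu(S)\,T_1e^{T_1}\le\kappa/2$.
4. Take $\alpha>0$ with $(1+h)(L+1)\alpha\le\beta/4$, $\ \alpha T_1e^{T_1}\le\kappa$, and
$$1/\alpha\ge32A\,[LA+h(2A+1)+2S+1].$$

*Step 1: global bounds.* As long as $\max_kv_k\le LA$, we have
$$g_1\ge-2\alpha,\qquad g_2\ge-8\beta,\qquad g_3\ge-2A.$$
Moreover, $g_1,g_2,g_3$ are nonnegative when $v_1\ge\alpha$, $v_2\ge\beta$, $v_3\ge A$, respectively. Lemma 4 with $c=0$ gives
$$v_1\le(1+2h)\alpha\le\beta,\qquad v_2\le(1+8h)\beta\le1,\qquad v_3\le(1+2h)A.$$
So the level $LA$ is never reached, and these bounds hold at all times. They imply
$$|g_1|,|g_3|\le LA,\qquad|g_2|\le L\beta,\qquad g_1\le L\alpha\ \text{ whenever }v_3\le0.$$
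If $v_2\le-B$, then $g_2\le-6\beta+4\beta+\alpha/2\le0$. Lemma 4 therefore gives $v_2\ge-B-1$ at all times.

*Step 2: the response of $v_2$.* We claim the following for $[a,b]\subset[0,\infty)$.

- **(I)** If $v_1\le-4\beta$ on $[a,b]$, then $g_3\ge1/2$ on $[a+S,b]$.
- **(II)** If $v_1\ge-\beta$ on $[a,b]$, then $v_2\le-3A/2$ on $[a+S,b]$.

In case (I), $v_2\le-\beta$ implies $g_2\le-\beta/2$. Since $\beta S/2\ge B+1$, Lemma 4 gives $v_2\ge-\beta-h(L+1)\beta\ge-1/4$ on $[a+S,b]$. Thus $\pi_3\ge3/4$ there.

In case (II), $v_2\ge-2A$ implies $\pi_2\ge-\beta/2+2\beta(1-\theta)\ge\beta$, and so $g_2\ge\beta/2$. Lemma 4 gives $v_2\le-2A+1/4$ on $[a+S,b]$.

Call a time $t_0\ge0$ *ready* if $v_1(t_0)\ge-1$, $v_3(t_0)=-2A$, and
$$v_2\le-3A/2,\qquad v_3\le-2A\qquad\text{on }[t_0-S,t_0].$$
Time $0$ is ready. We show that each ready time is followed by a spike of $v_3$, and then by another ready time after a bounded wait.

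*Step 3: the spike.* Let $t_0$ be ready, and put $t_1=t_0+T_1$. On $[t_0-S,t_1]$ we have $v_2\le-3A/2+L\beta T_1\le-A-1$. Hence $\pi_3=\max\{-A,v_3\}$ there.

Put $V(t)=v_3(t_0+t)/A$, so that $V(0)=U(0)$. For $t\in(0,T_1]$,
$$|\dot V(t)-\dot U(t)|\le\sup_{[0,t]}|V-U|+\alpha/2+(L+1)\bar\mu(S).$$
Gronwall's inequality gives $|V-U|\le\kappa$ on $[0,T_1]$. Therefore
$$v_3\ge\kappa A\ge6\quad\text{on }J=[t_0+t_*,\ t_0+t_*+\tau].$$
It follows that $g_1\ge-2\alpha+(\kappa A-5)\mathbf 1_J$ on $\mathbb R$. Markov's inequality gives $\mu'([0,2h])\ge1/2$. Hence
$$v_1(t_1)\le\beta+2\alpha T_1-\tfrac12\tau(\kappa A-5)\le-2.$$

*Step 4: the descent of $v_3$.* Put $t_2=t_1+1/(2\alpha)$. Since $\dot v_1\le2\alpha$, we have $v_1\le-1$ on $[t_1,t_2]$. Let $t_3\in(t_2,\infty]$ be the first time after $t_1$ with $v_1=-4\beta$. By (I) and Lemma 4,
$$v_3(t)\le LA+h(2A+1)-(t-t_1-S)/2\qquad(t_1+S\le t\le t_3).$$
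By the choice of $\alpha$, this gives $v_3\le-1/(8\alpha)$ from time $t_2-S$ to time $t_3$.

Let $t_4\le\infty$ be the first time after $t_2$ with $v_3=-2A$. Since $\dot v_3\le2A$,
$$t_4\ge t_3+\frac1{16A\alpha}-1\ge t_3+\frac{8\beta}\alpha+2S. \tag{14}$$

*Step 5: recovery.* From time $t_2-S$ to time $t_4$ we have $v_3\le-2A$. On this range $g_1\le L\alpha$, and $v_1\le-\alpha$ implies $g_1\le-\alpha/2$. The second form of Lemma 4 gives
$$v_1(t)\ge\min\{-\alpha,\ v_1(a)+\alpha(t-a)/2\}-\beta/2\qquad(t_2\le a\le t\le t_4). \tag{15}$$

First take $a=t_2$. The difference $t_2-t_0$ is a constant, and $v_1(t_2)\ge-1-LA(t_2-t_0)$. Since $v_1<-4\beta$ on $[t_2,t_3)$, inequality (15) shows that $t_3-t_0$ is bounded by a constant.

Next take $a=t_3$. Then $v_1\ge-\beta$ from time $t_3+8\beta/\alpha$ to time $t_4$. Put $t'=t_3+8\beta/\alpha+S$. By (II), $v_2\le-3A/2$ from $t'$ to $t_4$. On this range $\pi_3=-A$, so Lemma 4 gives
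$$v_3(t)\ge v_3(t')+A(t-t')/2-h(L+1)A.$$
Also $v_3(t')\ge-2A-LA(t'-t_0)$. Therefore $t_4-t_0\le G_0$ for a constant $G_0$ depending only on $\mu$ and $\mu'$.

By (14), $t'\le t_4-S$, so $t_4$ is ready. By induction, there is an infinite sequence of ready times starting at $0$, with gaps between $T_1$ and $G_0$. Each is followed by the spike of Step 3. The proposition holds with $G=2G_0+\tau$. ∎
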